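\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\NI}{\noindent}
\newcommand{\vsp}{\vskip 1em}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cla}{\mathcal{A}}
\newcommand{\clc}{\mathcal{C}}
\newcommand{\cld}{\mathcal{D}}
\newcommand{\clf}{\mathcal{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\begin{document}

\centerline{\bf Semimartingale Property of}
\centerline{\bf Infinite Dimensional Mixed Fractional Brownian Motion}
\vsp
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\NI{\bf Abstract:} Cheridito (2001) proved that a real mixed fractional Brownian motion with Hurst index $H\neq 1/2$ is a semimartingale exactly when $H>3/4$. Prakasa Rao (2021) used this fact to motivate equations driven by an infinite dimensional version of the process. We determine when that process is itself a semimartingale. Consider the sum of a Wiener process and an independent fractional Brownian motion with $H\neq1/2$ in a Hilbert space, with nuclear covariances $A$ and $B\neq0$ which need not commute. The sum is a semimartingale if and only if $H>3/4$ and the weighted geometric mean $A\#_pB$, with $p=1/(2H-1)$, has finite trace. Up to an explicit constant, this mean is the limiting covariance of the drift. We also give necessary and sufficient conditions for countable mixtures with indices above $1/2$, and for solutions of diagonalizable parabolic equations with $H>1/2$. A Brownian sheet plus an independent fractional sheet, with indices $H\neq1/2$ in time and $K$ in space, is an $L_2[0,1]$-valued semimartingale if and only if $H>3/4$ and $H+K>1$.

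\section{Introduction}

A fractional Brownian motion (fBm) with Hurst index $H\in(0,1)$, $H\ne1/2$, is not a semimartingale. Cheridito (2001) discovered that it becomes one after an independent Wiener process is added, if and only if $H>3/4$. The law of this mixed fractional Brownian motion (mfBm) is then equivalent to the Wiener measure on bounded intervals. Extensions and other proofs are due to Baudoin and Nualart (2003), van Zanten (2007) and Cai et al.\ (2016). Chigansky and Kleptsyna (2025) found the H\"older exponent of the drift in the semimartingale decomposition. Countable mixtures were studied by Maleki Almani and Sottinen (2021). General criteria for Gaussian semimartingales are given in Jain and Monrad (1982) and Stricker (1983), and spectral criteria in Basse (2008). All these results concern real valued processes.

Equations driven by both a Wiener process and an fBm in a Hilbert space appear in Mishura et al.\ (2019) and Xu et al.\ (2024). Prakasa Rao (2021) investigated drift estimation for parabolic equations driven by the infinite dimensional mfBm $\sum_j\sqrt{q_j}\,e_j(W_j+W_j^H)$, following the work of Cialenco et al.\ (2009) on fractional noise. His reasons for choosing mixed noise are the semimartingale property and the absence of arbitrage in Cheridito's theorem. This raises the question of what that theorem becomes in infinite dimensions. We have not found it treated in the literature.

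If the two components have the same covariance operator, the semimartingale property can be checked one coordinate at a time. But independent sources of noise need not have the same spatial correlation, and so we consider
\[
X=W_A+W_B^H \tag{1.1}
\]
with arbitrary nuclear covariances $A$ and $B\ne0$. We prove in Theorem 3.2 that, for $H\neq1/2$, the process $X$ is a semimartingale if and only if
\[
H>\frac34\quad\mbox{and}\quad \tr\big[A^{1/2}(A^{-1/2}BA^{-1/2})^{p}A^{1/2}\big]<\infty,\qquad p=\frac1{2H-1}. \tag{1.2}
\]
The operator in brackets is the weighted geometric mean $A\#_pB$, understood in the sense of Pusz and Woronowicz (1975). Under (1.2), the covariance of the drift increases with time to an explicit multiple of it. Cheridito's range $3/4<H<1$ corresponds to $1<p<2$, where $x^p$ is operator convex. Depending on $A$ and $B$, the critical Hurst index can be any number in $[3/4,1)$. Moreover the semimartingale property no longer yields an equivalent martingale measure.

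Section 2 contains the basic estimates. In Section 3 we first treat any countable number of fractional components with indices in $(1/2,1)$ and summable traces. Their covariances cannot in general be diagonalized together, so this problem does not reduce to the real case. We then prove (1.2) and apply the results to the mixed fractional Brownian sheet. Parabolic equations are considered in Section 4.

\section{Properties of infinite dimensional mixed processes}

Let $U$ be a real separable Hilbert space with an orthonormal basis $\{e_j\}$. A {\it covariance} is a non-negative self-adjoint nuclear operator on $U$. We write $S[v]=\la Sv,v\ra$ for an operator $S$. We use the same brackets for any function $S:U\to[0,\infty]$, and put $\tr S=\sum_jS[e_j]$. Inequalities between such functions are pointwise. The fBm with covariance $B$ is the continuous centered Gaussian process in $U$ with
\[
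E\la W_B^H(t),v\ra\la W_B^H(s),w\ra=\tfrac12\big(t^{2H}+s^{2H}-|t-s|^{2H}\big)\la Bv,w\ra,
\]
and $W_A=W_A^{1/2}$ is the Wiener process with covariance $A$.

Throughout this section $X=W_A+G$. Here $G$ is a continuous centered Gaussian process, independent of $W_A$, with
\[
\begin{gathered}
E\la G_t,v\ra\la G_s,w\ra=\int_0^t\!\!\int_0^s\la c(r-r')v,w\ra\,dr'\,dr,\\
c(s)=\int_0^\infty e^{-x|s|}N(x)\,dx,\qquad \int_0^\infty\frac{\tr N(x)}{1+x}\,dx<\infty,
\end{gathered}\tag{2.1}
\]
where $N(x)$ is a weakly measurable family of covariances. The last condition says that $\tr c$ is locally integrable. It gives $E\|G_\delta\|^2=o(\delta)$ as $\delta\to0$. The process $G$ has stationary increments, with spectral density
\[
g(\lambda)=\int_0^\infty\frac{2x}{x^2+\lambda^2}N(x)\,dx,\qquad\lambda\ne0 .
\]
For $H>1/2$, the process $G=W_B^H$ satisfies (2.1) with $N(x)=H(2H-1)x^{1-2H}B/\Gamma(2-2H)$. In this case $c=c_0B$ and $g(\lambda)=k_H|\lambda|^{1-2H}B$, where
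\[
c_0(s)=H(2H-1)|s|^{2H-2},\qquad k_H=\Gamma(2H+1)\sin\pi H. \tag{2.2}
\]
Since $\int_0^1c_0=H$, condition (2.1) also holds for a sum of independent terms
\[
G=\sum_lW_{B_l}^{H_l},\qquad \tfrac12<H_l<1,\quad\sum_l\tr B_l<\infty, \tag{2.3}
\]
and then $g(\lambda)=\sum_lk_{H_l}|\lambda|^{1-2H_l}B_l$.

Let $\clf_t$ be the completion of $\sigma(X_s,\,0\le s\le t)$.
\vsp
\NI{\bf Definition :} A $U$-valued process is a {\it semimartingale} on $[0,T]$ if it has a version $M+V$, where $M$ is a continuous $U$-valued $(\clf_t)$-local martingale and $V$ is continuous, adapted and of finite variation in the norm of $U$.
\vsp
The proofs below apply equally if $(\clf_{t+})$ is used in this definition.

We may suppose that $X$ is defined on $\R$ with stationary increments. Let $\cld$ be the space of bounded measurable functions $\phi:\R\to U$ with compact support and with values in a finite dimensional subspace. Let $\cld_t$ consist of those which vanish outside $[0,t]$. The Wiener integral $X(\phi)=\int\la\phi,dX\ra$ has variance
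\[
\|\phi\|_X^2=\int A[\phi(s)]\,ds+\iint\la c(s-s')\phi(s),\phi(s')\ra\,ds\,ds'.
\]
This is unchanged by translation and reflection of $\phi$. For $v\in U$, define
\[
L_v(\phi)=\int\la c(s)v,\phi(s)\ra\,ds,\qquad
\Sigma_t[v]=\sup_{\phi\in\cld_t}\{2L_v(\phi)-\|\phi\|_X^2\}. \tag{2.4}
\]
Then $\Sigma_t$ is non-decreasing in $t$. When $\Sigma_t[v]$ is finite, $L_v(\phi)^2\le\Sigma_t[v]\,\|\phi\|^2_X$ on $\cld_t$. For two covariances $A,B$, put
\[
\Pi(A,B)[v]=\sup_{w\in U}\{2\la Bv,w\ra-(A+B)[w]\}. \tag{2.5}
\]
If $\zeta$ and $\eta$ are independent centered Gaussian vectors with covariances $A$ and $B$, then $\Pi(A,B)$ is the covariance of $E(\eta\,|\,\zeta+\eta)$. In particular $0\le\Pi(A,B)\le B$. For positive definite matrices it equals $B(A+B)^{-1}B$, which is $B$ minus the parallel sum of Anderson and Duffin (1969). Finally let
\[
J[v]=\frac1\pi\int_0^\infty\Pi(A,g(\lambda))[v]\,d\lambda. \tag{2.6}
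\]

The first lemma is an instance of Dirichlet--Neumann bracketing (cf.\ Reed and Simon (1978), Section XIII.15). For a given $t>0$ we write $\lambda_n=\pi n/t$.
\vsp
\NI{\bf Lemma 2.1 :} {\it Let $f\in L_2[0,t]$ have coefficients $(\alpha_n)_{n\ge1}$ in the orthonormal sine basis and $(\beta_n)_{n\ge0}$ in the orthonormal cosine basis. Then, for $x>0$,}
\[
\sum_{n\ge1}\frac{2x\,\alpha_n^2}{x^2+\lambda_n^2}\le\int_0^t\!\!\int_0^te^{-x|s-s'|}f(s)f(s')\,ds\,ds'\le\sum_{n\ge0}\frac{2x\,\beta_n^2}{x^2+\lambda_n^2}.
\]

\NI{\bf Proof :} The Green function of $x^2-d^2/ds^2$ on $\R$ is $e^{-x|s|}/(2x)$. Hence the middle term equals
\[
2x\,\sup_y\Big\{2\int_0^tfy-\int_\R(y'^2+x^2y^2)\Big\},
\]
where $y$ runs over the Sobolev space $W^{1,2}(\R)$. Restricting to functions $y$ which vanish outside $(0,t)$ gives the left side. Replacing $\int_\R$ by $\int_0^t$ gives the right side.
\vsp
The next lemma compares the causal quantity $\Sigma_t$ with the spectral quantity $J$. Its constants do not depend on the dimension, and no commutativity is needed.
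\vsp
\NI{\bf Lemma 2.2 :} {\it Let $v\in U$ and $t>0$.

(i) For all $\phi\in\cld$, we have $2L_v(\phi)-\|\phi\|_X^2\le J[v]$. In particular $\Sigma_t\le J$.

(ii) We have}
\[
\Big(\frac1{2t}\sum_{n\ge1}\Pi(A,g(\lambda_n))[v]\Big)^{1/2}\le\Sigma_t[v]^{1/2}+\Big(\frac{c(t)[v]}2\Big)^{1/2}. \tag{2.7}
\]

\NI{\bf Proof :} (i) By mollification and dominated convergence, we may take $\phi$ smooth. Let $w(\lambda)=\int\phi(s)\cos\lambda s\,ds$. Apply Parseval's identity and discard the non-negative contribution of the sine transform to $\|\phi\|_X^2$. This gives
\[
2L_v(\phi)-\|\phi\|_X^2\le\frac1{2\pi}\int_\R\big\{2\la g(\lambda)v,w(\lambda)\ra-(A+g(\lambda))[w(\lambda)]\big\}\,d\lambda\le J[v].
\]

(ii) Let $D$ be the right side of (2.7), which we may assume finite. Choose $w_1,\dots,w_m\in U$ and put $\phi(s)=t^{-1}\sum_{n=1}^mw_n\cos\lambda_ns$ on $[0,t]$. Apply the upper bound of Lemma 2.1 to the coordinates of $N(x)^{1/2}\phi$, for which $\beta_0=0$, and integrate in $x$. We get
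\[
\|\phi\|_X^2\le\nu:=\frac1{2t}\sum_{n=1}^m(A+g(\lambda_n))[w_n].
\]
Define $g_t$ as $g$, with $e^{-xt}N(x)$ in place of $N(x)$. Since
\[
\int_0^te^{-xs}\cos\lambda_ns\,ds=\frac{x\,(1-(-1)^ne^{-xt})}{x^2+\lambda_n^2},
\]
we have
\[
\frac1{2t}\sum_{n=1}^m\la g(\lambda_n)v,w_n\ra=L_v(\phi)+\frac1{2t}\sum_{n=1}^m(-1)^n\la g_t(\lambda_n)v,w_n\ra. \tag{2.8}
\]
The function $g_t(\lambda)[v]$ decreases on $(0,\infty)$, so that
\[
\frac1{2t}\sum_{n\ge1}g_t(\lambda_n)[v]\le\frac1{2\pi}\int_0^\infty g_t(\lambda)[v]\,d\lambda=\frac{c(t)[v]}2 .
\]
Use the Cauchy--Schwarz inequality for the forms $g_t(\lambda_n)$, together with $0\le g_t\le g$. It shows that the right side of (2.8) is at most $D\nu^{1/2}$. Therefore
\[
\frac1{2t}\sum_{n=1}^m\big\{2\la g(\lambda_n)v,w_n\ra-(A+g(\lambda_n))[w_n]\big\}\le2D\nu^{1/2}-\nu\le D^2 .
\]
Taking the supremum over $m$ and the $w_n$ proves (2.7).
\vsp
The last lemma carries over to $U$ an argument of Stricker (1983) for real Gaussian semimartingales.
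\vsp
\NI{\bf Lemma 2.3 :} {\it Let $Y$ be a $U$-valued semimartingale on $[0,T]$ such that $(X,Y)$ is centered Gaussian. For $\delta=T/n$, $t_i=i\delta$ and $0\le i<n$, put
\[
\Delta_i=Y_{t_{i+1}}-Y_{t_i},\qquad d_i=E(\Delta_i\,|\,\clf_{t_i}),\qquad s_n=\sum_i(E\|d_i\|^2)^{1/2}.
\]
If $\sum_iE\|\Delta_i-d_i\|^2$ is bounded in $n$, then so is $s_n$.}
\vsp
\NI{\bf Proof :} Let $v_i=d_i/\|d_i\|$, with $v_i=0$ if $d_i=0$. The sums $\sum_i\la v_i,\Delta_i\ra$ are bounded in probability. Indeed, the part $V$ contributes at most its total variation. After $M$ is stopped so as to be bounded, its contribution has second moment at most $E\|M_T-M_0\|^2$. The sums $\sum_i\la v_i,\Delta_i-d_i\ra$ have orthogonal terms and are bounded in $L_2$ by hypothesis. Hence $Z_n=\sum_i\|d_i\|$ is bounded in probability.

Each $d_i$ is Gaussian, so $E\|d_i\|^4\le3(E\|d_i\|^2)^2$. H\"older's inequality then gives $EZ_n\ge s_n/\sqrt3$, and Minkowski's inequality gives $EZ_n^2\le s_n^2$. By the Paley--Zygmund inequality, $P(Z_n\ge s_n/(2\sqrt3))\ge1/12$. Thus $s_n$ is bounded.

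\section{Semimartingale property of infinite dimensional mfBm}

\NI{\bf Several fractional components}
\vsp
\NI{\bf Theorem 3.1 :} {\it Let $X=W_A+G$, where $G$ is independent of $W_A$ and satisfies (2.1). For instance, $G$ may be the mixture (2.3). For any $T>0$, the following are equivalent:

(i) $X$ is a semimartingale on $[0,T]$;

(ii) $\tr\Sigma_t<\infty$ for some $t>0$;

(iii) $\int_0^\infty\tr\Pi(A,g(\lambda))\,d\lambda<\infty$.

\NI If they hold, then
\[
X_t=M_t+\int_0^t\rho_s\,ds,\qquad t\ge0, \tag{3.1}
\]
where $M$ is an $(\clf_t)$-Wiener process with covariance $A$, and $\rho_t$ is an adapted centered Gaussian vector with covariance $\Sigma_t$. The limit $\Sigma_\infty=\lim_{t\to\infty}\Sigma_t$ satisfies}
\[
\tfrac12J\le\Sigma_\infty\le J. \tag{3.2}
\]

\NI{\bf Proof :} {\it (i) implies (ii).} Lemma 2.3 applies to $Y=X$, because $E\|X_\delta\|^2=O(\delta)$. Take $n$ even and $t=T/2$. For $t_i\ge t$ and $\phi\in\cld_t$, the variable $Z=X(\phi(t_i-\cdot))$ is $\clf_{t_i}$-measurable and has variance $\|\phi\|_X^2$. Furthermore
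\[
\frac1\delta E\big(\la d_i,v\ra Z\big)=\frac1\delta\int_0^\delta\!\!\int\la c(s+r)v,\phi(s)\ra\,ds\,dr=:L_v^\delta(\phi).
\]
Hence $\delta^{-2}E\la d_i,v\ra^2\ge2L_v^\delta(\phi)-\|\phi\|_X^2$. There are $n/2$ such indices $i$. So, for $\phi_1,\dots,\phi_m\in\cld_t$,
\[
\sum_{j\le m}\big\{2L_{e_j}^\delta(\phi_j)-\|\phi_j\|_X^2\big\}\le(2s_n/T)^2 .
\]
As $n\to\infty$, we have $L_v^\delta(\phi)\to L_v(\phi)$ by the continuity of translations in $L_1$. Taking the supremum over $m$ and the $\phi_j$ gives $\tr\Sigma_t\le\sup_n(2s_n/T)^2<\infty$.

{\it (ii) implies (iii).} Let $\gamma(\lambda)=\tr\Pi(A,g(\lambda))$ and $\omega_0=\pi/t$. Square (2.7) at the times in $[t/2,t]$ and sum over $v=e_j$. Since $\Sigma$ increases and $c$ decreases,
\[
\sum_{n\ge1}\gamma(n\omega)\le2t\,\big(2\tr\Sigma_t+\tr c(t/2)\big),\qquad\omega_0\le\omega\le2\omega_0 .
\]
The integral of the left side over these $\omega$ is
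\[
\int_{\omega_0}^\infty\gamma(\lambda)\sum_{\lambda/(2\omega_0)\le n\le\lambda/\omega_0}\frac1n\;d\lambda\ \ge\ \frac12\int_{\omega_0}^\infty\gamma(\lambda)\,d\lambda.
\]
Indeed, if $m$ is the integer part of $\lambda/\omega_0$, the inner sum has at least $m/2$ terms, each at least $1/m$. Thus $\gamma$ is integrable at infinity. Near zero, $\gamma\le\tr g$ and
\[
\int_0^{\omega_0}\tr g(\lambda)\,d\lambda=2\int_0^\infty\arctan(\omega_0/x)\,\tr N(x)\,dx<\infty .
\]

{\it (iii) implies (3.1), and hence (i).} By Lemma 2.2(i), the map $X(\phi)\mapsto L_{e_j}(\phi)$ is a linear functional on the Gaussian space of $(X_t)_{t\in\R}$, with squared norm at most $J[e_j]$. Let $\xi^j$ represent it. Since $\tr J<\infty$, the series $\xi_0=\sum_j\xi^je_j$ converges in $L_2(\Omega;U)$. Time shifts act on the Gaussian space as a strongly continuous unitary group. The shifts $\xi_t$ of $\xi_0$ therefore form a mean square continuous process, and
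\[
E\big(\la\xi_t,v\ra X(\phi)\big)=\int\la c(t-s)v,\phi(s)\ra\,ds,\qquad v\in U,\ \phi\in\cld. \tag{3.3}
\]
Put $\rho_t=E(\xi_t\,|\,\clf_t)$. As $\clf_t=\clf_{t-}$, this process is left continuous in mean square, and we choose a progressively measurable version. We have $E\|\rho_t\|^2\le\tr J$. The variable $\la\rho_t,v\ra$ is the orthogonal projection of $\la\xi_t,v\ra$ on the closure of $\{X(\phi(t-\cdot)):\phi\in\cld_t\}$. By (3.3) and (2.4), its variance is $\Sigma_t[v]$.

For $0\le s\le t$ and $\phi\in\cld_s$, the relations (2.1) and (3.3) give
\[
E\big(\la X_t-X_s,v\ra X(\phi)\big)=\int_s^t\!\!\int\la c(r-r')v,\phi(r')\ra\,dr'\,dr=\int_s^tE\big(\la\rho_r,v\ra X(\phi)\big)\,dr .
\]
Define $M$ by (3.1). It is continuous, adapted and jointly Gaussian with $X$. The last display shows that $M_t-M_s$ is independent of $\clf_s$. Over an interval of length $\delta$, the increment of $M-W_A$ has second moment $o(\delta)$, uniformly in the interval. Adding variances over finer and finer partitions of $[0,t]$, we find that $E\la M_t,v\ra^2=tA[v]$. So $M$ is a Wiener process with covariance $A$.

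It remains to prove the lower bound in (3.2). The function $f(\lambda)=\Pi(A,g(\lambda))[v]$ is a supremum of continuous functions, so it is lower semicontinuous. The square of the left side of (2.7) equals
\[
\frac1{2\pi}\int_0^\infty f\Big(\frac\pi t\Big\lceil\frac{t\lambda}\pi\Big\rceil\Big)\,d\lambda .
\]
Let $t\to\infty$. Fatou's lemma and $c(t)[v]\to0$ give $J[v]/2\le\Sigma_\infty[v]$.
\vsp

\NI{\bf One fractional component}
\vsp
We recall the functional calculus of Pusz and Woronowicz (1975), in the form with infinite values developed by Hiai et al.\ (2021). Let $S=A+B$, and let $U_0$ be the closure of its range. There is a unique operator $0\le R\le I$ on $U_0$ such that
\[
A=S^{1/2}(I-R)S^{1/2},\qquad B=S^{1/2}RS^{1/2}.
\]
Let $m_v$ be the spectral measure of $R$ at the vector $S^{1/2}v$. Thus $A[v]=\int(1-r)\,m_v(dr)$ and $B[v]=\int r\,m_v(dr)$. For $p>1$, define
\[
(A\#_pB)[v]=\int_{[0,1]}(1-r)^{1-p}r^p\,m_v(dr), \tag{3.4}
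\]
the integrand being $+\infty$ at $r=1$. The trace of $A\#_pB$ does not depend on the basis. For positive definite matrices, $A\#_pB$ is the operator in (1.2). If $A$ and $B$ have common eigenvectors, with eigenvalues $a_j>0$ and $b_j$, then $\tr(A\#_pB)=\sum_ja_j^{1-p}b_j^p$.
\vsp
\NI{\bf Theorem 3.2 :} {\it Let $X=W_A+W_B^H$ with independent components, where $B\ne0$ and $H\in(0,1)$, $H\ne1/2$. Put $p=1/(2H-1)$. Then $X$ is a semimartingale on $[0,T]$ if and only if $H>3/4$ and $\tr(A\#_pB)<\infty$. In this case the covariance of the drift $\rho_t$ in (3.1) satisfies
\[
C_H\,(A\#_pB)-D_H\,t^{2H-2}B\ \le\ \Sigma_t\ \le\ C_H\,(A\#_pB),\qquad t>0, \tag{3.5}
\]
where
\[
C_H=\frac{k_H^{\,p}}{|\sin\pi p|},\qquad D_H=\frac{k_H\,\pi^{1-2H}}{2-2H}.
\]
In particular $\Sigma_\infty=C_H\,(A\#_pB)$.}
\vsp
\NI{\bf Proof :} {\it Step 1: $H\le3/4$.} Choose $v=e_j$ with $B[v]>0$. Suppose $H<1/2$. The sum of the squared increments of $\la X,v\ra$ over $n$ equal subintervals of $[0,T]$ has mean at least $B[v]T^{2H}n^{1-2H}$. Its second moment is at most three times its squared mean. By the Paley--Zygmund inequality these sums are not bounded in probability, so $X$ is not a semimartingale.

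If $1/2<H\le3/4$, take $w$ proportional to $v$ in (2.5). This gives
\[
\Pi(A,g(\lambda))[v]\ge\frac{g(\lambda)[v]^2}{A[v]+g(\lambda)[v]}.
\]
For large $\lambda$ the right side is at least a positive multiple of $\lambda^{2-4H}$, which is not integrable. By Theorem 3.1, $X$ is not a semimartingale.

From now on $H>3/4$, that is, $1<p<2$. We prove (3.5) for the function $\Sigma_t$ defined by (2.4), allowing infinite values. As $\tr B<\infty$, the theorem then follows from condition (ii) of Theorem 3.1.

{\it Step 2: the real case.} Let $\sigma_t(a,b)$ be the value of $\Sigma_t[1]$ for $U=\R$, $A=a$ and $B=b$. First let $a=1$ and $b>0$, so that $g(\lambda)=bk_H|\lambda|^{-1/p}$. Put $\Phi(y)=y-\log(1+y)$. The set $\{\lambda>0:g(\lambda)>y\}$ has length $(bk_H/y)^p$, and $\int_0^\infty y^{1-p}(1+y)^{-1}dy=\pi/|\sin\pi p|$. Hence
\[
\frac1\pi\int_0^\infty\Phi(g)\,d\lambda=C_Hb^p,\qquad J=\frac1\pi\int_0^\infty\frac{g^2}{1+g}\,d\lambda=p\,C_Hb^p. \tag{3.6}
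\]
In particular (3.1) holds. Let $\clc_t$ be the operator on $L_2[0,t]$ with kernel $c_0(s-s')$. It is positive and Hilbert--Schmidt. Let $y_1\ge y_2\ge\dots$ be the eigenvalues of $b\,\clc_t$, and $\{f_n\}$ an orthonormal basis of eigenfunctions.

We compute in two ways the relative entropy of the law of $X$ on $[0,t]$ with respect to the Wiener measure. A process of the form (3.1), with $\rho$ adapted to $X$ and $\int_0^t\rho^2ds<\infty$ a.s., has an absolutely continuous law. The density, evaluated at $X$, is $\exp(\int_0^t\rho\,dX-\frac12\int_0^t\rho^2ds)$ (Liptser and Shiryaev (2001), Section 7.2). Since $E\int_0^t\rho^2ds$ is finite, the entropy is $\frac12E\int_0^t\rho^2ds$. On the other hand, the coordinates $X(f_n)$ determine the path. They are independent $N(0,1+y_n)$ variables, and under the Wiener measure they are independent $N(0,1)$ variables. The entropy is therefore also $\frac12\sum_n\Phi(y_n)$. Consequently
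\[
\int_0^t\sigma_s(1,b)\,ds=\sum_{n\ge1}\Phi(y_n).
\]

Integrate Lemma 2.1 against $N(x)\,dx$ and apply the min-max principle. We obtain $y_{n+1}\le g(\lambda_n)\le y_n$ for $n\ge1$. Also $\Phi(y_1)\le y_1\le2b\int_0^tc_0=2Hb\,t^{2H-1}$. As $\Phi(g(\lambda))$ is decreasing,
\[
\frac1\pi\int_{\pi/t}^\infty\Phi(g)\,d\lambda\le\frac1t\int_0^t\sigma_s(1,b)\,ds\le\frac1\pi\int_0^\infty\Phi(g)\,d\lambda+2Hb\,t^{2H-2}.
\]
Now $\sigma_s$ is non-decreasing in $s$. Letting $t\to\infty$ on the right shows that $\sigma_s(1,b)\le C_Hb^p$ for every $s$. The left inequality and $\Phi(g)\le g$ give
\[
\sigma_t(1,b)\ge C_Hb^p-\frac1\pi\int_0^{\pi/t}g\,d\lambda=C_Hb^p-D_Ht^{2H-2}b .
\]
By (2.4), $\sigma_t$ is homogeneous of degree one in $(a,b)$. Therefore
\[
C_Ha^{1-p}b^p-D_Ht^{2H-2}b\le\sigma_t(a,b)\le C_Ha^{1-p}b^p \tag{3.7}
\]
for $a,b>0$. This is trivial for $b=0<a$. It also holds for $a=0<b$, with all terms infinite, because $\sigma_t$ is non-increasing in $a$.

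{\it Step 3: the general case.} It suffices to show that
\[
\Sigma_t[v]=\int_{[0,1]}\sigma_t(1-r,r)\,m_v(dr), \tag{3.8}
\]
since (3.5) then follows on integrating (3.7). Put $w=S^{1/2}v$ and $\psi=S^{1/2}\phi$. The expression maximized in (2.4) becomes
\[
\begin{aligned}
F(\psi)={}&2\int c_0(s)\la Rw,\psi(s)\ra\,ds-\int(I-R)[\psi(s)]\,ds\\
&-\iint c_0(s-s')\la R\psi(s),\psi(s')\ra\,ds\,ds'.
\end{aligned}
\]
The range of $S^{1/2}$ is dense in $U_0$. Hence $\Sigma_t[v]$ is the supremum of $F$ over all $U_0$-valued $\psi\in\cld_t$. The cyclic subspace generated by $w$ reduces $R$, and projecting $\psi$ on it does not decrease $F$. Identify this subspace with $L_2(m_v)$, so that $w=1$ and $R$ is multiplication by $r$. Then
\[
F(\psi)=\int F_r(\psi(\cdot,r))\,m_v(dr),
\]
where $F_r$ is the functional whose supremum is $\sigma_t(1-r,r)$. This proves that the left side of (3.8) is at most the right side.

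Conversely, let $\chi_1=0,\chi_2,\dots$ enumerate the step functions on $[0,t]$ with rational values and rational jump points. By dominated convergence, $\sup_kF_r(\chi_k)=\sigma_t(1-r,r)$ for every $r$. Let $k(r)$ be the least index which maximizes $F_r(\chi_k)$ over $k\le n$, and take $\psi(s,r)=\chi_{k(r)}(s)$. We get $\Sigma_t[v]\ge\int\max_{k\le n}F_r(\chi_k)\,m_v(dr)$. Monotone convergence completes the proof.
\vsp
\NI{\bf Remarks :} (i) The limit in Step 2 is of the type studied by Kac (1954). The first integral in (3.6) corresponds to the filtering formula of Yovits and Jackson (1955), applied here to a signal of infinite variance. By (3.6), $\Sigma_\infty=J/p$ in the real case. As $p$ ranges over $(1,2)$, both constants in (3.2) are best possible.

(ii) By (2.4), $\Sigma_\infty[v]$ is a supremum of linear functions of the pair $(A,B)$. Theorem 3.2 thus gives a probabilistic explanation of the known joint convexity of $A\#_pB$ for $1<p<2$, a property which fails for $p>2$. The quantity $\tr(A\#_pB)$ is known in quantum information theory as a maximal $f$-divergence (cf.\ Hiai et al.\ (2021)).

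(iii) Let $A$ and $B$ have common eigenvectors, with $a_j=j^{-\alpha}$ and $b_j=j^{-\beta}$ for some $\alpha,\beta>1$. For $H\neq1/2$, the process $X$ is a semimartingale if and only if
\[
H>\max\Big\{\frac34,\ 1-\frac{\beta-1}{2(\alpha-1)}\Big\}.
\]

(iv) Adding more {\it fractional} noise can create the semimartingale property. Let $H>3/4$, $a_j=2^{-j}$, $b_j=j^22^{-j}$ and $z=\frac12\sum_j2^{-j/2}e_j$. The vectors $w_m=\frac2m\sum_{j\le m}2^{j/2}e_j$ satisfy $\la z,w_m\ra=1$ and $A[w_m]=4/m$. Hence $\Pi(A,\ve\,z\otimes z)=\ve\,z\otimes z$ for $\ve>0$, and $W_A+W^H_{z\otimes z}$ is not a semimartingale by Theorem 3.1. However $z\otimes z\le B$, because $\sum_j\la z,e_j\ra^2/b_j<1$. Adding an independent fBm with index $H$ and covariance $B-z\otimes z$ gives a semimartingale by Theorem 3.2. This cannot happen in finite dimensions, where the trace condition just says that $\ker A\subset\ker B$.
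\vsp

\NI{\bf Equivalent martingale measures}
\vsp
The other half of Cheridito's theorem extends by a routine argument. We include it for comparison.
\vsp
\NI{\bf Theorem 3.3 :} {\it Let $X$ be as in Theorem 3.2, with $H>1/2$. There is an equivalent probability measure on $\clf_T$ under which $X$ is a local martingale if and only if $H>3/4$ and $B=A^{1/2}R_0A^{1/2}$ for a Hilbert--Schmidt operator $R_0$.}
\vsp
\NI{\bf Proof :} The quadratic variation of $\la X,v\ra$ is $tA[v]$. By L\'evy's theorem, such a measure exists if and only if the laws of $X$ and $W_A$ on $[0,T]$ are equivalent. Let $U_A$ be the Hilbert space determined by the form $A[\cdot]$. By the Feldman--H\'ajek theorem (cf.\ Da Prato and Zabczyk (1992), Chapter 2), the laws are equivalent if and only if the difference of their covariance forms is a Hilbert--Schmidt form on $L_2[0,T]\otimes U_A$. This difference is the tensor product of the non-zero forms given by $\clc_T$ and $B$. It is Hilbert--Schmidt exactly when both factors are. For the first factor this means $H>3/4$, and for the second it is the stated condition on $B$.
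\vsp
\NI{\bf Remarks :} The process in Prakasa Rao (2021) has $A=B=Q$ with $Q$ of infinite rank, and $H>3/4$. Since $Q\#_pQ=Q$, it is a semimartingale with $\Sigma_\infty=C_HQ$. It has no equivalent local martingale measure, although each of its finite dimensional projections has one.
\vsp

\NI{\bf Mixed fractional Brownian sheet}
\vsp
Let $W(t,x)$, $t\ge0$, $0\le x\le1$, be a Brownian sheet. Let $W^{H,K}$ be an independent fractional Brownian sheet with index $H$ in $t$ and index $K$ in $x$. Their sum is of the form (1.1) in $U=L_2[0,1]$. Here $A$ and $B$ are the covariance operators of a real Wiener process and of a real fBm with index $K$.
\vsp
\NI{\bf Theorem 3.4 :} {\it Let $H,K\in(0,1)$ and $H\ne1/2$. The process $W(t,\cdot)+W^{H,K}(t,\cdot)$ is an $L_2[0,1]$-valued semimartingale on $[0,T]$ if and only if $H>3/4$ and $H+K>1$.}
\vsp
\NI{\bf Proof :} By Theorem 3.2 we may assume that $H>3/4$. Suppose $K>1/2$, and put $\bar v(x)=\int_x^1v$. Then $A[v]=\int_0^1\bar v^2$, and $B[v]$ is the quadratic form in $\bar v$ with the integrable convolution kernel $K(2K-1)|x-y|^{2K-2}$. So $B\le CA$ for some constant $C$, that is, $R\le C(I-R)$. By (3.4), $A\#_pB\le C^{p-1}B$, which has finite trace.

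Now let $K\le1/2$. We check condition (iii) of Theorem 3.1. Put $\ve=k_H\lambda^{1-2H}$. Let $\zeta$ be a Wiener process on $[0,1]$, and let $\eta$ be $\sqrt\ve$ times an independent fBm with index $K$. Then
\[
\tr\Pi(A,g(\lambda))=\int_0^1\kappa_\lambda(x)\,dx,\qquad\kappa_\lambda(x)=E\big[E(\eta(x)\,|\,\zeta+\eta)^2\big].
\]
Here $\kappa_\lambda(x)$ is the supremum of $2E(\eta(x)Z)-EZ^2$ over $Z=\int f\,d(\zeta+\eta)$, with $f$ a step function. The increments of $\zeta$ and $\eta$ have spectral densities $1$ and $q(\omega)=\ve k_K|\omega|^{1-2K}$. Maximizing over the Fourier transform of $f$ at each $\omega$, as in Lemma 2.2(i), we get
\[
\kappa_\lambda(x)\le\frac1{2\pi}\int_\R\min(1,4\omega^{-2})\,\frac{q(\omega)^2}{1+q(\omega)}\,d\omega .
\]
By (3.6), the integral of $q^2/(1+q)$ over $\lambda>0$ is a constant multiple of $|\omega|^{p(1-2K)}$. So condition (iii) holds when $p(1-2K)<1$, that is, when $H+K>1$.

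Finally suppose $H+K\le1$, so that $K<1/4$. Put $\delta=\ve^{1/(1-2K)}$. Then $\ve\delta^{2K}=\delta$, and $\delta\le1/2$ for large $\lambda$. For $x\ge1/2$, let $Z$ be the increment of $\zeta+\eta$ over $[x-\delta,x]$. We have $EZ^2=2\delta$ and
\[
E(\eta(x)Z)=\frac\ve2\big(x^{2K}-(x-\delta)^{2K}+\delta^{2K}\big)\ge\frac\delta2 .
\]
Hence $\kappa_\lambda(x)\ge\delta/8$. This is a positive multiple of $\lambda^{-(2H-1)/(1-2K)}$, which is not integrable at infinity. So condition (iii) fails.

\section{Semimartingale property for stochastic parabolic equations driven by infinite dimensional mfBm}

Let $X=W_A+W_B^H$ with independent components, $B\ne0$ and $H\in(1/2,1)$. Consider the equation
\[
du(t)+(\cla_0+\theta\cla_1)u(t)\,dt=dX_t,\qquad u(0)=0,\quad0\le t\le T. \tag{4.1}
\]
We assume that $\cla=\cla_0+\theta\cla_1$ has an orthonormal basis of eigenvectors, which we take as $\{e_j\}$, and that its eigenvalues $\mu_j=\mu_j(\theta)$ are bounded below. This holds for the diagonalizable parabolic equations of Cialenco et al.\ (2009) and Prakasa Rao (2021). The covariances $A$ and $B$ need not commute with $\cla$ or with each other.

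Put $X_j=\la X,e_j\ra$, $a_j=A[e_j]$ and $b_j=B[e_j]$. The solution is $u=\sum_ju_je_j$, where
\[
u_j(t)=\int_0^te^{-\mu_j(t-s)}\,dX_j(s)=X_j(t)-\mu_j\int_0^tu_j(s)\,ds. \tag{4.2}
\]
Thus $u$ and $X$ generate the same filtration. The exponential in (4.2) is bounded uniformly in $j$, and $c_0\ge0$. Hence
\[
E\Big(\int_t^{t+\delta}e^{-\mu_j(t+\delta-s)}\,dX_j(s)\Big)^2\le C(a_j+b_j)\,\delta,\qquad0\le t<t+\delta\le T. \tag{4.3}
\]
In particular $u(t)$ takes its values in $U$.

One might expect that the dissipative term in (4.1) could cancel a divergent drift of the noise. The next theorem shows that it cannot.
\vsp
\NI{\bf Theorem 4.1 :} {\it Under the above assumptions, $u$ is a $U$-valued semimartingale on $[0,T]$ if and only if}
\[
H>\frac34,\qquad\tr(A\#_pB)<\infty\qquad\mbox{\it and}\qquad\sum_j|\mu_j|\,a_j<\infty. \tag{4.4}
\]

\NI{\bf Proof :} Consider the condition
\[
\sum_j\big(a_j|\mu_j|+b_j|\mu_j|^{2-2H}\big)<\infty. \tag{4.5}
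\]
For $\mu_j\ge1$, scaling in (4.2) gives $Eu_j(t)^2\le C(a_j\mu_j^{-1}+b_j\mu_j^{-2H})$. For the other indices, $|\mu_j|$ is bounded and (4.3) applies. So (4.5) implies that $\sup_{t\le T}E\|\cla u(t)\|^2<\infty$. Then $X-u=\int_0^\cdot\cla u\,ds$ has finite variation, and $u$ is a semimartingale if and only if $X$ is. By Theorem 3.2, it is now enough to derive (4.5) from each of the two properties in the statement.

Suppose (4.4) holds. H\"older's inequality in (3.4) gives
\[
b_j\le\big((A\#_pB)[e_j]\big)^{1/p}\,a_j^{1-1/p}.
\]
Since $1-1/p=2-2H$, a second application yields
\[
\sum_jb_j|\mu_j|^{2-2H}\le\big(\tr(A\#_pB)\big)^{1/p}\Big(\sum_ja_j|\mu_j|\Big)^{1-1/p}<\infty .
\]

Suppose instead that $u$ is a semimartingale. We use the notation of Lemma 2.3 with $Y=u$. The coordinate $\la\Delta_i,e_j\ra$ differs from the integral in (4.3), taken at $t=t_i$, by an $\clf_{t_i}$-measurable variable. So $E\|\Delta_i-d_i\|^2\le C\delta\,\tr(A+B)$, and the lemma shows that $s_n$ is bounded. Define
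\[
\ell(z)=\int_0^ze^{-y}c_0(z-y)\,dy-c_0(z),\qquad z>0 .
\]
By convexity, $c_0(z-y)\ge c_0(z)(1+(2-2H)y/z)$ for $0<y<z$. Hence
\[
\ell(z)\ge c_0(z)\Big\{\frac{2-2H}z\big(1-(1+z)e^{-z}\big)-e^{-z}\Big\},
\]
which is positive for large $z$. Fix $z_0>0$ and $\ve>0$ such that $\min(\ell(z),e^{-z})\ge\ve$ on $[z_0,z_0+2]$.

Let $\Lambda$ be a finite set of indices $j$ with $\mu_j\ge2(z_0+1)/T$. Take $n$ even and so large that $\delta\mu_j\le1$ on $\Lambda$. Fix $j\in\Lambda$ and $t_i\ge T/2$, and write $\mu=\mu_j$. Let $Z$ be the increment of $X_j$ over the interval
\[
\mathcal I=[\,t_i-(z_0+1)/\mu,\ t_i-z_0/\mu\,]\subset[0,t_i].
\]
Then $EZ^2=a_j\mu^{-1}+b_j\mu^{-2H}$. For $r\in[t_i,t_{i+1}]$ and $s\in\mathcal I$, the number $z=\mu(r-s)$ lies in $[z_0,z_0+2]$. By (4.2),
\[
\begin{aligned}
E(u_j(r)Z)&=\int_{\mathcal I}\Big\{a_je^{-z}+b_j\int_0^re^{-\mu(r-s')}c_0(s'-s)\,ds'\Big\}\,ds\\
&\ge\int_{\mathcal I}\big\{a_je^{-z}+b_j\mu^{1-2H}(\ell(z)+c_0(z))\big\}\,ds,
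\end{aligned}
\]
where we have discarded the range $s'<s$. The covariance of $X_j(t_{i+1})-X_j(t_i)$ with $Z$ is the integral of $b_j\mu^{2-2H}c_0(z)$ over the same $r$ and $s$. The second formula in (4.2) therefore gives
\[
-E\big(\la\Delta_i,e_j\ra Z\big)\ge\int_{t_i}^{t_{i+1}}\!\!\int_{\mathcal I}\big\{a_j\mu e^{-z}+b_j\mu^{2-2H}\ell(z)\big\}\,ds\,dr\ge\ve\delta\mu\,EZ^2 .
\]
As $Z$ is $\clf_{t_i}$-measurable, we may replace $\Delta_i$ by $d_i$. By the Cauchy--Schwarz inequality,
\[
E\la d_i,e_j\ra^2\ge\ve^2\delta^2\big(a_j\mu_j+b_j\mu_j^{2-2H}\big).
\]
This holds for $n/2$ values of $i$, and so
\[
\sum_{j\in\Lambda}\big(a_j\mu_j+b_j\mu_j^{2-2H}\big)\le\Big(\frac{2\sup_ns_n}{\ve T}\Big)^2 .
\]
The bound does not depend on $\Lambda$. The indices with $\mu_j<2(z_0+1)/T$ contribute to (4.5) at most a multiple of $\tr(A+B)$. This proves (4.5) and the theorem.
\vsp
\NI{\bf Remarks :} (i) The heat equation (3.2) of Prakasa Rao (2021) has $\mu_j=\pi^2j^2-\theta$, and both noise covariances are the same multiple of $(I-\triangle)^{-1}$. Take for $U$ the Sobolev space of order $-s$, $s\geq0$, defined by the Dirichlet Laplacian. Then $a_j=b_j$ is of order $j^{-2-2s}$. For $H>1/2$, the solution is a semimartingale in this space if and only if $H>3/4$ and $s>1/2$, whatever the value of $\theta$.

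(ii) The representation of $c$ in (2.1) as a mixture of exponentials is used in the proof of (2.7). We do not claim Theorem 3.1 for arbitrary Gaussian processes $G$ with stationary increments.
\vsp

\NI{\bf References :}
\begin{description}
\item Anderson, W.N. and Duffin, R.J. (1969) Series and parallel addition of matrices, {\it J. Math. Anal. Appl.}, {\bf 26}, 576-594.

\item Basse, A. (2008) Gaussian moving averages and semimartingales, {\it Electron. J. Probab.}, {\bf 13}, 1140-1165.

\item Baudoin, F. and Nualart, D. (2003) Equivalence of Volterra processes, {\it Stochastic Process. Appl.}, {\bf 107}, 327-350.

\item Cai, C., Chigansky, P. and Kleptsyna, M. (2016) Mixed Gaussian processes: a filtering approach, {\it Ann. Probab.}, {\bf 44}, 3032-3075.

\item Cheridito, P. (2001) Mixed fractional Brownian motion, {\it Bernoulli}, {\bf 7}, 913-934.

\item Chigansky, P. and Kleptsyna, M. (2025) How smooth is the drift of the mixed fractional Brownian motion?, arXiv:2511.22542.

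\item Cialenco, I., Lototsky, S.V. and Posp\'{\i}\v{s}il, J. (2009) Asymptotic properties of the maximum likelihood estimator for stochastic parabolic equations with additive fractional Brownian motion, {\it Stoch. Dyn.}, {\bf 9}, 169-185.

\item Da Prato, G. and Zabczyk, J. (1992) {\it Stochastic Equations in Infinite Dimensions}, Cambridge University Press, Cambridge.

\item Hiai, F., Ueda, Y. and Wada, S. (2021) Pusz--Woronowicz functional calculus and extended operator convex perspectives, arXiv:2105.09549.

\item Jain, N.C. and Monrad, D. (1982) Gaussian quasimartingales, {\it Z. Wahrsch. Verw. Gebiete}, {\bf 59}, 139-159.

\item Kac, M. (1954) Toeplitz matrices, translation kernels and a related problem in probability theory, {\it Duke Math. J.}, {\bf 21}, 501-509.

\item Liptser, R.S. and Shiryaev, A.N. (2001) {\it Statistics of Random Processes I: General Theory}, Second edition, Springer, Berlin.

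\item Maleki Almani, H. and Sottinen, T. (2021) Multi-mixed fractional Brownian motions and Ornstein--Uhlenbeck processes, arXiv:2103.02978.

\item Mishura, Y., Ralchenko, K. and Shevchenko, G. (2019) Existence and uniqueness of mild solutions to the stochastic heat equation with white and fractional noises, {\it Theory Probab. Math. Statist.}, {\bf 98}, 149-170.

\item Prakasa Rao, B.L.S. (2021) Parametric estimation for processes driven by infinite dimensional mixed fractional Brownian motion, arXiv:2103.05264.

\item Pusz, W. and Woronowicz, S.L. (1975) Functional calculus for sesquilinear forms and the purification map, {\it Rep. Math. Phys.}, {\bf 8}, 159-170.

\item Reed, M. and Simon, B. (1978) {\it Methods of Modern Mathematical Physics IV: Analysis of Operators}, Academic Press, New York.

\item Stricker, C. (1983) Semimartingales gaussiennes -- application au probl\`eme de l'innovation, {\it Z. Wahrsch. Verw. Gebiete}, {\bf 64}, 303-312.

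\item van Zanten, H. (2007) When is a linear combination of independent fBm's equivalent to a single fBm?, {\it Stochastic Process. Appl.}, {\bf 117}, 57-70.

\item Xu, W., Xu, Y., Yang, X. and Pei, B. (2024) Large deviation principle for slow-fast systems with infinite-dimensional mixed fractional Brownian motion, arXiv:2410.21785.

\item Yovits, M.C. and Jackson, J.L. (1955) Linear filter optimization with game theory considerations, {\it IRE National Convention Record}, Part 4, 193-199.
\end{description}
\end{document}
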